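# How to Play a Monomial: Memory Requirements of Semiring Provenance for Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monomials in the provenance polynomial of a Büchi game describe its absorption-dominant winning strategies. A monomial says how often each move is made, but not when. We ask how much memory a player needs to turn it into a strategy. More generally, we ask how much memory is needed to attain the sum of all winning strategies in a given semiring.

We give the exact answer for games on finite graphs with a winnable prefix-independent objective, over any commutative, absorptive, fully continuous semiring. It is the maximum of the memory needed to win and an algebraic invariant of the semiring, its *Carathéodory number*. In particular, positional strategies suffice for all Büchi games precisely when $(a+b)^N=a^N+b^N$ holds for all $N$.

For absorptive polynomials in two or more indeterminates the invariant is infinite. Nevertheless, the worst-case memory for Büchi games with $n$ positions is only $(\frac12-o(1))n^2$ if all edges are tracked, and $\Theta(n+d)$ if at most $d$ edges are tracked, where $2\le d\le n^2$. For Büchi games with all edges tracked, we also show that monomials can be recognised and compiled into machines in polynomial time, and listed with polynomial delay.

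## 1 Introduction

Solving a game on a graph usually means finding one winning strategy, and for Büchi or parity objectives a positional one will do. Semiring provenance asks for more. The edges are annotated with elements of a semiring, a strategy is valued by the product of the annotations in its tree of plays, and the game is valued by the sum over all winning strategies. Grädel, Lücking and Naaf [9] proved that, for Büchi games, this sum is the semiring value of the fixed-point formula for the winning region. With one indeterminate per edge it is a polynomial. Its monomials are the edge profiles of the *absorption-dominant* winning strategies [10], those whose multiset of moves is minimal.

Such strategies need not be positional, and it is not clear what it takes to play one. A monomial may demand that, out of $2^{50}$ histories leading to some position, exactly $12345$ continue along a certain edge. It may impose similar quotas at many later positions, while the player sees only one history at a time. It is shown in [9] that absorption-dominant winning strategies are persistent, and can therefore be described by trees whose height is at most the number $n$ of positions. These trees can be exponentially large, and some absorption-dominant strategies do require exponential memory (Example 10). However, we are free to choose among the strategies that share a monomial. This leads to our question:

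> How much memory is needed to play a monomial, and how does the answer depend on the semiring?

Throughout, game graphs are finite, and memory is updated along the edges of a play. Objectives are prefix-independent and can be won by Player 0 in some game. Semirings are commutative, absorptive and fully continuous.

**The memory of a semiring.** Let $\mathrm{car}(\mathbb K)$ be the least $k$ such that, in every power of a sum in $\mathbb K$, the terms involving more than $k$ different summands can be omitted. For games with objective $\Omega$ and values in $\mathbb K$, the memory needed to attain the sum of strategies is exactly
$$\max\big(\mathrm{mem}(\Omega),\ \mathrm{car}(\mathbb K)\big),$$
where $\mathrm{mem}(\Omega)$ is the memory needed just to win (Theorem 12). One might expect the two requirements to multiply. They do not, because they arise in disjoint parts of the game.

**Memory in terms of the game.** Whatever the semiring, the second term can be replaced by $\binom n2$. It can also be replaced by $12n+6d$ if the edges carry at most $d$ values other than $1$ (Theorem 16). Already for Büchi games, the first bound is asymptotically exact, and the second is optimal up to a constant factor for $2\le d\le n^2$ (Theorem 17).

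**Recognising and listing monomials.** These results rest on a characterisation of the minimal edge profiles (Theorem 7). For Büchi games with all edges tracked, it yields a polynomial-time test for monomials and an algorithm that lists them with polynomial delay (Corollary 8 and Theorem 19). The maximal number of monomials turns out to be $2^{\Theta(n^3)}$, although there are at most $n^n$ positional strategies.

The memory needed to *win* has been studied in depth, see e.g. [2, 4]. To our knowledge, the memory demanded by a semiring has not. The closest result on computing provenance is due to Naaf [12], who obtains least and greatest fixed points with polynomially many semiring operations. That bound does not limit the size of the intermediate polynomials. His division of derivation trees into a reachability part and a cyclic part is the precursor of our stem and core.

We also borrow several techniques. Balance equations and the exchange of subtrees are familiar from Parikh images of context-free grammars [7, 8]. Lemma 6 extends the decomposition of an acyclic flow into few paths [1] to flows that an opponent can duplicate. Lemma 15, and the name of our invariant, come from the work of Eisenbrand and Shmonin [5]. Backtracking with an extension test is a standard enumeration method. Kurita and Mann [11] use it for B-hyperpaths, which correspond to positional strategies in reachability games.

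## 2 Games, Strategies and Their Values

A *game* $\mathsf G=(V,V_0,V_1,E,\gamma)$ has a finite set $V=V_0\,\dot\cup\,V_1$ of $n$ positions, an edge relation $E\subseteq V\times V$ without dead ends, and a colouring $\gamma\colon V\to\Gamma$. Player 0 wins a play if its sequence of colours belongs to the *objective* $\Omega\subseteq\Gamma^\omega$. We assume that $\Omega$ is *prefix-independent*, so that adding or deleting a finite prefix does not change the winner. We also assume that it is *winnable*: Player 0 wins from some position of some game. A Büchi game requires infinitely many visits to a set $F\subseteq V$.

As in [9], a *strategy* $\mathsf S$ from $v$ is a tree of finite paths starting at $v$. A path ending in $V_0$ has exactly one extension by an edge, and a path ending in $V_1$ has all of them. A node ending in $u$ is an *occurrence* of $u$. The subtree below it, viewed as a strategy from $u$, is a *substrategy at $u$*. A strategy is winning if all its branches are.

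By prefix independence, substrategies of a winning strategy are winning. For the same reason, a winning strategy remains winning if we replace the substrategies at pairwise incomparable nodes by other winning strategies. We use both facts without further mention.

**Definition 1.** A strategy has *memory at most $k$* if it has at most $k$ different substrategies at each position. We write $\mathrm{mem}(\Omega)$ for the least $k$ such that, in every game with objective $\Omega$, Player 0 wins with memory at most $k$ from each winning position. If there is no such $k$, then $\mathrm{mem}(\Omega)=\infty$.

This is the usual notion of a machine with $k$ states that updates its state on each edge and selects moves from its state and the current position. Indeed, state and position determine the substrategy. Conversely, we can number the substrategies at each position and use the numbers as states. Memory $1$ means positional, so $\mathrm{mem}(\Omega)=1$ for Büchi and parity objectives [6].

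We need the following standard uniformisation.

**Lemma 2.** *Let $D\subseteq E$, and let $W$ be a set of positions from each of which some winning strategy uses only edges in $D$. Then there are such strategies $(\mathsf R_w)_{w\in W}$ that together have at most $\mathrm{mem}(\Omega)$ substrategies at each position.*

*Proof.* We may assume that $k=\mathrm{mem}(\Omega)$ is finite. We grow a family of winning strategies over $D$ that is closed under substrategies and has at most $k$ members starting at each position. Call a position *covered* if some member starts there.

Suppose that $w\in W$ is not covered. The edges of a winning strategy from $w$ over $D$ form a game that Player 0 wins. Hence there is a winning strategy $\mathsf S$ from $w$ over $D$ with memory at most $k$. On each branch of $\mathsf S$, switch at the first covered position $u$ to a fixed member of the family starting at $u$.

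The substrategies of the result at covered positions already belong to the family. Those at uncovered positions are determined by the corresponding substrategies of $\mathsf S$, so there are at most $k$ per position. Add them to the family, and repeat until $W$ is covered. ∎

The *profile* of a strategy is the vector $p\in(\mathbb N\cup\{\infty\})^E$ that counts the occurrences of each edge in the tree. Fix an initial position $v$. A *minimal profile* is a pointwise minimal one among the profiles of winning strategies from $v$. Winning strategies with minimal profiles are called *absorption-dominant*. By Dickson's lemma there are finitely many minimal profiles, and every winning profile lies above one of them.

A semiring $\mathbb K$ is *absorptive* if $a+ab=a$. It is then ordered by $a\le b\Leftrightarrow a+b=b$. It is *fully continuous* if this order is a complete lattice and both operations preserve suprema and infima of non-empty chains. Put $a^\infty=\inf_i a^i$. A *valuation* $\pi\colon E\to\mathbb K$ gives a strategy $\mathsf S$ with profile $p$ the value
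$$\pi[\![\mathsf S]\!]=\pi[\![p]\!]=\prod_{e\in E}\pi(e)^{p(e)}.$$
We have $\pi[\![p+q]\!]=\pi[\![p]\!]\cdot\pi[\![q]\!]$, and $p\le q$ implies $\pi[\![p]\!]\ge\pi[\![q]\!]$. Hence
$$\mathrm{val}_\pi(v):=\sum\{\pi[\![\mathsf S]\!]\mid \mathsf S\text{ is winning from }v\}=\sum\{\pi[\![p]\!]\mid p\text{ is a minimal profile}\}.$$
The Sum-of-Strategies Theorem of [9] states that, for Büchi games, this is the value of the fixed-point formula $\mathsf{win}_0(v)$ under the edge-tracking interpretation given by $\pi$.

The main example is the semiring $\mathbb S^\infty[X]$ of absorptive polynomials [3]. Its elements are sums of monomials with exponents in $\mathbb N\cup\{\infty\}$, of which only those with pointwise minimal exponents are kept. To *track* a set of edges is to map them to distinct indeterminates, and all other edges to $1$. If all edges are tracked, the monomials of $\mathrm{val}_\pi(v)$ are exactly the minimal profiles.

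**Definition 3.** *Memory $k$ suffices* for $(\mathsf G,v,\pi)$ if $\mathrm{val}_\pi(v)$ is the sum of the values of the winning strategies from $v$ with memory at most $k$. We write $\mathrm{mem}(\Omega,\mathbb K)$ for the least $k$ that suffices for all games with objective $\Omega$, all initial positions and all valuations in $\mathbb K$, and set it to $\infty$ if there is none.

When edges are tracked, memory $k$ suffices precisely if each monomial of $\mathrm{val}_\pi(v)$ is the value of a winning strategy with memory at most $k$.

## 3 From Monomials to Machines

We first split a profile into an acyclic part and a recurrent part. We then show how to meet the quotas of the acyclic part with little memory.

### 3.1 Stem and Core

For a vector $p\in(\mathbb N\cup\{\infty\})^E$, let $N_p(u)$ be the sum of $p(e)$ over the edges entering $u$, plus $1$ if $u=v$. For the profile of a strategy, this is the number of occurrences of $u$.

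We call $p$ *balanced* at $u\in V_0$ if its values on the outgoing edges of $u$ sum to $N_p(u)$. It is balanced at $u\in V_1$ if each of these values equals $N_p(u)$. The *support* of $p$ is the graph formed by $v$ and the edges with $p(e)>0$.

**Definition 4.** A vector $p$ is *admissible* if it is balanced everywhere and every position of its support is reachable from $v$ within the support. Its *core* consists of the positions that are reachable, within the support, from a cycle of the support. The other positions of the support form its *stem*. An edge of the support is a *core edge* or a *stem edge* according to its source. An *entry* is a core position that equals $v$ or is the target of a stem edge.

Profiles of strategies are admissible. The stem is acyclic and no core edge leads back to it, so every play from $v$ within the support reaches the core at an entry. If the stem is non-empty, it contains $v$, and no edge of the support enters $v$. By induction along a topological order, $N_p(u)$ is at most the number of paths from $v$ to $u$ in the stem. Thus $p(e)\le 2^n$ on stem edges.

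The first step of the next proof adapts an argument of [9]. The second step goes beyond persistence, since it also excludes cycles whose edges are spread over different plays.

**Lemma 5.** *If $p$ is a minimal profile, then $p(e)=\infty$ for every core edge $e$.*

*Proof.* Let $\mathsf S$ be winning with profile $p$, and suppose that $N_p(u)=\infty$. Edges with finite $p$-value occur only up to some depth in $\mathsf S$. As $\mathsf S$ is finitely branching, $u$ has an occurrence below that depth. The substrategy $\mathsf Q$ at this occurrence uses only edges with $p(e)=\infty$.

Switch to $\mathsf Q$ at the first occurrence of $u$ on every branch. The resulting winning strategy has profile at most $p$, and hence exactly $p$. It leaves $u$ only along edges of $\mathsf Q$. So all support edges with source $u$ have value $\infty$, and their targets occur infinitely often as well.

It remains to exclude a cycle $u_1\dots u_ru_{r+1}$ in the support, with $u_{r+1}=u_1$, on which all $N_p(u_i)$ are finite. In a winning strategy with profile $p$, no such $u_i$ occurs twice on a branch. Otherwise we could replace the substrategy at the upper occurrence by the one at the lower occurrence. This would increase no edge count and would decrease the number of occurrences of $u_i$, contradicting minimality.

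We claim that, for each $j\le r+1$, some winning strategy with profile $p$ has a node $\rho$ ending in $u_1\dots u_j$. This is clear for $j=1$. Given such a strategy for $j\le r$, choose an occurrence $\rho'$ of $u_j$ at which it uses the edge $u_ju_{j+1}$. If $\rho'\ne\rho$, the two nodes are incomparable, and we exchange their substrategies. The profile is unchanged, and $\rho u_{j+1}$ is now a node.

For $j=r+1$, the position $u_1$ occurs twice on a branch, a contradiction. ∎

### 3.2 Meeting the Quotas

Let $p$ be admissible, and let $y\in\mathbb N^E$ vanish outside the stem edges of $p$. Write $\deg_y(u)$ for the number of outgoing edges of $u$ with $y(e)>0$. The *excess* of $y$ is
$$\delta(y)=\sum_{u\in V_0}\max(0,\deg_y(u)-1).$$
We write $\delta(p)$ for the excess of the restriction of $p$ to its stem edges.

The idea is to number the histories at each position and to assign intervals of numbers to the moves. Each boundary between two intervals has to be anticipated at earlier positions. With a suitable numbering, this is necessary only along a single path.

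**Lemma 6.** *Let $p$ and $y$ be as above, with $y$ balanced at all stem positions. For each entry $w$, let $\mathsf R_w$ be a winning strategy from $w$ that uses only core edges. Then there is a winning strategy from $v$ within the support of $p$ that*

- *uses each stem edge $e$ exactly $y(e)$ times,*
- *follows $\mathsf R_w$ once it enters the core at $w$, and*
- *has at most $1+\delta(y)$ substrategies at each stem position.*

*Proof.* If the stem is empty, take $\mathsf R_v$. Otherwise put $[u]=\{1,\dots,N_y(u)\}$ for each stem position $u$, so that $[v]=\{1\}$. Choose intervals as follows.

- For each stem position $w\ne v$, partition $[w]$ into intervals $J_e$ of size $y(e)$, one for each incoming edge.
- For each stem position $u\in V_0$, partition $[u]$ into intervals $I_e$ of size $y(e)$, one for each outgoing edge.
- For each stem position $u\in V_1$, put $I_e=[u]$ for all outgoing edges.

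For an edge $e$ between stem positions, let $\theta_e\colon I_e\to J_e$ be the increasing bijection.

We define a strategy $\mathsf S_{u,i}$ from $u$ for each $i\in[u]$, in reverse topological order. It starts with the outgoing edges $e=uw$ such that $i\in I_e$. After such an edge it continues with $\mathsf S_{w,\theta_e(i)}$ if $w$ is in the stem, and with $\mathsf R_w$ otherwise. All these strategies are winning.

Every pair $(w,j)\ne(v,1)$ is called by exactly one pair, because $j$ lies in exactly one $J_e$. By induction along the stem, each pair occurs exactly once in the unfolding of $\mathsf S_{v,1}$. So this strategy uses each stem edge $e$ exactly $|I_e|=y(e)$ times.

To bound the memory, call $(u,i)$ a *gap* if $i,i+1\in[u]$. The gap is *primary* if $u\in V_0$ and $i,i+1$ lie in different intervals $I_e$. There are exactly $\delta(y)$ primary gaps. If $j,j+1\in J_e$ for an edge $e=uw$, we call the gap $(u,\theta_e^{-1}(j))$ the *parent* of $(w,j)$. A gap has at most one parent.

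Mark all primary gaps and their iterated parents. Each chain of parents runs backwards along a path of the stem, and so meets every position at most once. Hence at most $\delta(y)$ gaps are marked at each position.

We claim that $\mathsf S_{u,i}=\mathsf S_{u,i+1}$ for every unmarked gap $(u,i)$. As the gap is not primary, both strategies start with the same edges. Let $e=uw$ be one of them. If $w$ is in the core, both continue with $\mathsf R_w$. Otherwise $(w,\theta_e(i))$ is a gap with parent $(u,i)$. It is therefore unmarked, and the continuations agree by induction in reverse topological order.

The marked gaps thus cut $[u]$ into at most $1+\delta(y)$ *blocks*, on each of which $\mathsf S_{u,i}$ is constant. ∎

### 3.3 The Minimal Profiles

We can now say exactly which vectors are monomials.

**Theorem 7.** *A vector $p$ is a minimal profile if, and only if,*

1. *$p$ is admissible,*
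2. *$p(e)=\infty$ for all core edges, and*
3. *the set of core edges is inclusion-minimal among the sets $D\subseteq E$ such that, from every entry, some winning strategy uses only edges in $D$.*

*Proof.* Let $\mathsf S$ be winning with minimal profile $p$. Then (1) is clear and (2) is Lemma 5. The substrategies at the entries are winning and use only core edges. If a proper subset $D$ of the core edges sufficed, we could switch to strategies over $D$ on entering the core. By (2), this would give a strictly smaller profile. Hence (3) holds.

Conversely, assume (1)–(3). Lemma 6, applied to the restriction of $p$ to the stem edges, gives a winning strategy with profile at most $p$. So there is a minimal profile $p'\le p$. We show that $p'=p$.

Proceed along the stem in topological order. If $p'$ and $p$ agree on the edges entering $u$, then $N_{p'}(u)=N_p(u)<\infty$. Since both vectors are balanced and $p'\le p$, they agree on the outgoing edges too. Thus they agree on all stem edges.

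A winning strategy with profile $p'$ therefore visits every entry of $p$, and by (3) it uses every core edge of $p$. So $p'$ and $p$ have the same support, and hence the same core. By Lemma 5, $p'$ is infinite on all core edges. ∎

For a Büchi game, call a subgraph *good* if each of its cycles meets $F$, and no position of Player 0 with two or more outgoing edges in the subgraph is reachable in it from a cycle. Subgraphs of good graphs are good.

**Corollary 8.** *In a Büchi game, $p$ is a minimal profile if, and only if, it is admissible, is infinite on its core edges and has good support. This can be decided in polynomial time, with finite entries given in binary. Moreover, a strategy is winning and absorption-dominant if, and only if, its support is good.*

*Proof.* Let $p$ be admissible and assume (3). By Lemma 2, there are winning strategies from the entries that use only core edges and together have one substrategy per position. By minimality they use all core edges. Hence each core position of Player 0 has just one outgoing core edge. Repeating any cycle of the support forever is then a play of one of the substrategies, so the cycle meets $F$.

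Conversely, let the support be good. From each entry there is exactly one strategy that uses only core edges, and it is winning. Together these strategies use all core edges, which gives (3).

Finally, a strategy with good support is winning. It follows every core edge at every occurrence of its source, so its profile satisfies (2). ∎

In [9], dominance is defined by comparison with all strategies, winning or not. Since every strategy within a good support wins, the two definitions agree for winning strategies in Büchi games.

**Theorem 9.** *Every minimal profile $p$ is the profile of a winning strategy with memory at most $\max(\mathrm{mem}(\Omega),1+\delta(p))$. For Büchi games, a machine for such a strategy can be computed from the game and $p$ in polynomial time.*

*Proof.* Choose the $\mathsf R_w$ by Lemma 2 and apply Lemma 6 to the restriction of $p$ to the stem edges. The resulting profile is at most $p$, and hence equals $p$. There are at most $1+\delta(p)$ substrategies at each stem position and at most $\mathrm{mem}(\Omega)$ at each core position.

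For a Büchi game, the moves in the core can be read off from $p$. The marked gaps are found by following $\delta(p)$ chains of length at most $n$, using arithmetic on numbers up to $2^n$. The states at $u$ are the blocks of $[u]$, numbered consecutively. Moves and updates can be computed from any representative of a block. ∎

The following gadget will be used repeatedly. An *amplifier* of order $\ell$ consists of positions $s_\ell,\dots,s_0$ of Player 1. It has edges $s_is_j$ for all $i>j$, and an edge from each $s_i$ to a further position, its *exit*. There are exactly $2^j$ paths from $s_j$ to the exit.

**Example 10.** Put two amplifiers of order $\ell$ in series. Let the second exit belong to Player 0 and lead to two positions in $F$ that have only self-loops. Consider the strategy that takes the first option precisely if Player 1 chose the same path in both amplifiers. It is absorption-dominant by Corollary 8, and it has $2^\ell$ substrategies at the start of the second amplifier. Its profile has excess $1$, so the same monomial can be played with two states. ⌟

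## 4 The Memory of a Semiring

If a position is reached by $N$ histories and offers continuations of values $a_1,\dots,a_r$, it contributes the factor $(a_1+\dots+a_r)^N$. A player with $k$ states can use only $k$ of these continuations. We show that this is the only obstruction caused by the semiring.

**Definition 11.** The *Carathéodory number* $\mathrm{car}(\mathbb K)$ is the least $k\ge1$ such that, for all $r,N\ge1$ and $a_1,\dots,a_r\in\mathbb K$,
$$(a_1+\dots+a_r)^N=\sum_{\substack{I\subseteq\{1,\dots,r\}\\ |I|\le k}}\Big(\sum_{i\in I}a_i\Big)^N.\tag{$C_k$}$$
If there is no such $k$, then $\mathrm{car}(\mathbb K)=\infty$.

The inequality $\ge$ always holds, so $(C_k)$ implies $(C_{k+1})$.

**Theorem 12.** *For every winnable prefix-independent objective $\Omega$ and every commutative, absorptive, fully continuous semiring $\mathbb K$,*
$$\mathrm{mem}(\Omega,\mathbb K)=\max\big(\mathrm{mem}(\Omega),\mathrm{car}(\mathbb K)\big).$$

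*Proof.* For the lower bound, suppose that memory $k$ always suffices. Mapping all edges to $1$ shows that $k\ge\mathrm{mem}(\Omega)$.

To obtain $(C_k)$, take a game in which Player 0 wins from some position $t$. Add positions $v,v_1,\dots,v_N,b_1,\dots,b_r$ of Player 1 and a position $z$ of Player 0, with arbitrary colours and with edges
$$v\to v_i\to z\to b_j\to t\qquad\text{for all }i,j.$$
Put $\pi(zb_j)=a_j$, and map all other edges to $1$. Then $\mathrm{val}_\pi(v)=(a_1+\dots+a_r)^N$. A strategy with memory at most $k$ uses at most $k$ of the edges $zb_j$, so its value is bounded by the right-hand side of $(C_k)$. Hence $(C_k)$ holds.

For the upper bound, let $k=\max(\mathrm{mem}(\Omega),\mathrm{car}(\mathbb K))$ be finite, and fix a minimal profile $p$. It suffices to bound $\pi[\![p]\!]$ by a sum of values of winning strategies with memory at most $k$. Let $u_1,\dots,u_m$ be the stem in topological order. By Lemma 2, choose strategies $\mathsf R_w$ from the entries that use only core edges.

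Call a strategy from $v$ *$j$-reduced* if it

- stays within the support of $p$,
- follows $\mathsf R_w$ once it enters the core at $w$, and
- has at most $k$ substrategies at each of $u_{j+1},\dots,u_m$.

All such strategies are winning, and the $0$-reduced ones have memory at most $k$. Lemma 6 provides an $m$-reduced strategy with profile $p$. It remains to show, for $j\ge1$, that the value of a $j$-reduced strategy $\mathsf S$ is bounded by a sum of values of $(j-1)$-reduced strategies.

We may assume that $u_j$ occurs in $\mathsf S$. Its occurrences are finite in number and pairwise incomparable. Let $\mathsf Q_1,\dots,\mathsf Q_N$ be the substrategies at these occurrences, with values $a_1,\dots,a_N$. Let $b$ be the value of the rest of the tree. By $(C_k)$,
$$\pi[\![\mathsf S]\!]=b\,a_1\cdots a_N\le b\,(a_1+\dots+a_N)^N=\sum_f b\,a_{f(1)}\cdots a_{f(N)},$$
where $f$ ranges over the maps from $\{1,\dots,N\}$ to itself with at most $k$ values.

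The summand for $f$ is the value of the strategy $\mathsf S_f$ that plays $\mathsf Q_{f(i)}$ at the $i$-th occurrence of $u_j$ and otherwise agrees with $\mathsf S$. This strategy satisfies the first two conditions and has at most $k$ substrategies at $u_j$.

Now consider an occurrence of $u_h$ in $\mathsf S_f$, with $h>j$. If it lies in a copy of some $\mathsf Q_{f(i)}$, its substrategy already occurs in $\mathsf S$. Otherwise its substrategy is untouched, since $u_j$ is not reachable from $u_h$ in the support. So no new substrategies arise at $u_h$, and $\mathsf S_f$ is $(j-1)$-reduced. ∎

By induction on $r$, the law $(C_1)$ follows from its case $r=2$. We thus obtain an equational description of positionality.

**Corollary 13.** *The sum of strategies over $\mathbb K$ can be restricted to positional strategies for all Büchi games and all valuations if, and only if, $(a+b)^N=a^N+b^N$ for all $a,b\in\mathbb K$ and $N\ge1$. The same holds for parity games.*

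**Example 14.** Every value in $\{1,2,\dots,\infty\}$ occurs as a Carathéodory number.

(a) If the order of $\mathbb K$ is total or its multiplication is idempotent, then $\mathrm{car}(\mathbb K)=1$. This covers the tropical, Viterbi and min-max semirings, as well as $\mathbb S^\infty[x]$.

(b) In $\mathbb S^\infty[x_1,\dots,x_k]$, identify all monomials of total degree above $k$ with $0$. The resulting finite semiring satisfies $(C_k)$. Indeed, if some $a_i$ equals $1$, both sides are $1$, and otherwise every product of more than $k$ of the $a_i$ vanishes. For $k\ge2$, the monomial $x_1\cdots x_k$ of $(x_1+\dots+x_k)^k$ violates $(C_{k-1})$. So the Carathéodory number is $k$.

(c) In $\mathbb S^\infty[x,y]$, put $a_j=x^{2^j}y^{2^k-2^j}$ for $0\le j\le k$. All products of $k+1$ such factors have the same total degree, so one absorbs another only if they are equal. The product $a_0\cdots a_k$ has $x$-exponent $2^{k+1}-1$. This number is a sum of $k+1$ powers of two in only one way, since merging repeated powers would give a binary expansion with fewer than $k+1$ ones. Hence $(C_k)$ fails for every $k$, and $\mathrm{car}(\mathbb S^\infty[x,y])=\infty$. ⌟

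## 5 Memory in Terms of the Game

By Example 14(c), no constant amount of memory is enough once two edges are tracked. We now determine how the requirement grows with the game.

### 5.1 Upper Bounds

**Lemma 15** (Eisenbrand and Shmonin [5]). *Let $(\chi_e)_{e\in D}$ be finitely many non-zero vectors in $\mathbb N^r$. Suppose that $\lambda\in\mathbb N^D$ has the fewest non-zero entries among all vectors in $\mathbb N^D$ giving the same sum $\sum_e\lambda(e)\chi_e$. Then the sums $\sum_{e\in A}\chi_e$, for $A\subseteq\{e\mid\lambda(e)>0\}$, are pairwise distinct.*

*Proof.* Otherwise two disjoint non-empty subsets $A,A'$ have the same sum. Subtract $\min_{e\in A}\lambda(e)$ from $\lambda$ on $A$ and add it on $A'$. This preserves the total and reduces the number of non-zero entries. ∎

**Theorem 16.** *Let $\mathsf G$ have $n$ positions and objective $\Omega$, and let $\pi$ take at most $d$ values other than $1$. Then memory*
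$$\max\Big(\mathrm{mem}(\Omega),\ \min\big(\tbinom n2,\ 12n+6d\big)\Big)$$
*suffices for $(\mathsf G,v,\pi)$.*

*Proof.* Fix a minimal profile $p$. By Theorem 9, we may assume that its stem is non-empty. The stem edges form an acyclic graph, so there are at most $\binom n2$ of them, and $\delta(p)$ is smaller than their number. Theorem 9 now gives the first bound.

For the second, let $D$ be the set of stem edges of Player 0, and put $r=2n+d$. For $e=uw\in D$, define $\chi_e\in\{0,1\}^r$ to have ones in the coordinates "source $u$" and "target $w$", and also in "value $\pi(e)$" if $\pi(e)\ne1$. Choose $\lambda\in\mathbb N^D$ with
$$\sum_{e\in D}\lambda(e)\chi_e=\sum_{e\in D}p(e)\chi_e$$
and with the least possible number $s$ of non-zero entries.

The subset sums in Lemma 15 are vectors in $\mathbb N^r$ whose coordinates sum to at most $3s$. Therefore
$$2^s\le\binom{3s+r}{r}\le\big(3(3s/r+1)\big)^r.$$
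Since $2^t>3(3t+1)$ for all $t\ge6$, we get $s<6r$.

Let $y$ agree with $\lambda$ on $D$ and with $p$ on the other stem edges. The source and target coordinates ensure that $y$ is balanced at all stem positions. The value coordinates ensure that $y$ and $p$ have the same product over the stem edges.

Apply Lemma 6 to $y$, with the $\mathsf R_w$ chosen by Lemma 2. As $p$ is infinite on all core edges, the resulting strategy has value at least $\pi[\![p]\!]$. It has at most $1+\delta(y)\le1+s\le6r$ substrategies at each stem position, and at most $\mathrm{mem}(\Omega)$ at each core position. ∎

### 5.2 Lower Bounds

**Theorem 17.** *For Büchi games with $n$ positions, the following hold.*

1. *If all edges are tracked, the worst-case memory needed to play a monomial is $(\frac12-o(1))n^2$.*
2. *If at most $d$ edges are tracked, where $2\le d\le n^2$, it is $\Theta(n+d)$.*
3. *If all edges are tracked, the maximal number of monomials is $2^{\Theta(n^3)}$.*

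*Proof.* The upper bounds in (1) and (2) follow from Theorem 16. The one in (3) holds because every exponent lies in $\{0,\dots,2^n,\infty\}$. For the lower bounds, we may pad games with unreachable positions.

Start at the first position of an amplifier of order $\ell$ with exit $z\in V_0$. Add $L$ layers of $q$ positions of Player 0 each, and a position $t\in F$ that has only a self-loop. The remaining edges lead from $z$ to all layers and to $t$, from all layers to $t$, and from each layer to all later layers. Call the edges of the last kind *inner*. There are $M=\binom L2q^2$ of them.

The only cycle is the loop at $t$, so every strategy yields a monomial by Corollary 8. This monomial is determined by a multiset of $2^\ell$ paths from $z$ to $t$, and there are $(q+1)^L$ such paths to choose from.

Let $B=\lfloor2^\ell/M\rfloor$. Any assignment of numbers in $\{0,\dots,B-1\}$ to the inner edges occurs in a monomial. To realise it, use the path $zuwt$ as often as prescribed for $uw$, and the path $zt$ for all remaining histories. So there are at least $B^M$ monomials. The choice $q=1$, $\ell=\lfloor n/3\rfloor$, $L=n-\ell-3$ gives $2^{(2/27-o(1))n^3}$ of them, which proves (3).

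A strategy with memory at most $k$ uses at most $k$ different paths from $z$ to $t$. If all monomials can be played with memory $k$, then counting these paths and their multiplicities gives
$$B^M\le\big((q+1)^L(2^\ell+1)\big)^k.$$
Choose $L=\lceil n^{1/3}\rceil$, $\ell=\lceil n^{2/3}\rceil$ and $q=\lfloor(n-\ell-3)/L\rfloor$. Then
$$M=(\tfrac12-o(1))n^2,\qquad\log_2B=\ell-O(\log n),\qquad L\log_2(q+1)=o(\ell).$$
Hence $k\ge(1-o(1))M$, which proves (1).

For (2), apply (1) to games with $\lfloor\sqrt d\rfloor$ positions. These have at most $d$ edges, so we obtain the lower bound $\Omega(d)$.

To obtain $\Omega(n)$, we realise Example 14(c) with $O(k)$ positions. Take two amplifiers $f_k,\dots,f_0$ and $g_k,\dots,g_0$. Each exit has a single edge to a position $t\in F$ that has only a self-loop. Track these two edges by $x$ and $y$. For $0\le j\le k$, add a position $b_j$ of Player 1 with edges to $f_j$ and to $g_j,\dots,g_{k-1}$. The unique strategy from $b_j$ has value $a_j=x^{2^j}y^{2^k-2^j}$.

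As in the proof of Theorem 12, let Player 1 lead $k+1$ histories to a position where Player 0 chooses among $b_0,\dots,b_k$. By Example 14(c), $a_0\cdots a_k$ is a monomial of the resulting polynomial, and it can only be obtained by using all $k+1$ moves. It therefore requires memory at least $k+1$. ∎

The same tools identify natural semirings that lie between the two extremes.

**Example 18.** In $\mathbb S^\infty[x,y]$, identify all monomials having an exponent above $B$ with $0$. The elements are then the Pareto fronts of two costs under a budget $B$. This semiring has Carathéodory number $\Theta(\log B)$.

The lower bound is Example 14(c), which applies when $B\ge(k+1)2^k$. For the upper bound, write a monomial of $(a_1+\dots+a_r)^N$ as a product of $N$ monomials taken from the $a_i$, with the least possible number $s$ of different ones. Lemma 15, with the vector $(1,i,j)$ for $x^iy^j$, gives $2^s\le(s+1)(B+1)^2$. So only $O(\log B)$ of the $a_i$ are involved. By Theorem 12, the worst-case memory for Büchi games over this semiring is $\Theta(\log B)$. ⌟

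## 6 Listing the Monomials

In view of Theorem 17(3), the cost of computing the polynomial should be measured per monomial. Corollary 8 makes this possible without evaluating fixed points in $\mathbb S^\infty[X]$.

**Theorem 19.** *For Büchi games with all edges tracked, the monomials of $\mathrm{val}_\pi(v)$ can be listed without repetition, with polynomial delay and in polynomial space.*

*Proof.* We describe strategies level by level. Start with one token at $v$. In each round, every token on $V_0$ moves along one outgoing edge, and every token on $V_1$ is replaced by one token moving along each outgoing edge. A *schedule* records, for each round, how many tokens use each edge. Summing over the rounds gives the profile of a strategy. By Corollary 8, this profile is a monomial precisely if its support is good, and we then call the schedule *good*.

Fix a linear order on $E$. A schedule is *sorted* if, for all edges $e<e'$ with the same source in $V_0$, no use of $e$ is in a later round than a use of $e'$.

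*Each monomial $p$ comes from exactly one sorted schedule.* In the core there is no choice. At a stem position $u\in V_0$, list the outgoing edges in increasing order, each $p(e)$ times. Sortedness forces us to serve the tokens from this list in their order of arrival. By induction along the stem, exactly $N_p(u)$ tokens arrive at $u$, so this rule does define a schedule. Its profile is at most $p$ and has good support, and hence equals $p$.

*The first $n$ rounds of a good schedule determine its monomial.* Let the stem have $m$ positions. After $m$ rounds, all tokens have left the stem and all entries have been reached. Tokens in the core follow all outgoing core edges, so every core edge is used within $n-m$ further rounds.

We therefore list, by depth-first search, the initial segments of $n$ rounds that extend to sorted good schedules. Within each round, we process the positions in a fixed order. Suppose that $r\ge1$ tokens at $u\in V_0$ are still unassigned. A *decision* sends $j\in\{1,\dots,r\}$ of them along an edge $e$. This edge must be at least as large as those used at $u$ in earlier rounds, and larger than those already used at $u$ in this round. A branch of the search has at most $n|E|$ decisions, and all numbers are at most $n^n$.

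*Testing whether a decision can be extended.* Let $H$ be the set of edges of Player 0 used so far, including $e$. If $j<r$, a further edge $e'>e$ must be used at $u$. In this case we try each such $e'$ in turn and add it to $H$.

A *completion* of $H$ picks one edge at each position of Player 0 that has no outgoing edge in $H$, adds $H$ and all edges of Player 1, and keeps the part reachable from $v$. The decision can be extended if, and only if, $H$ has a good completion (for some $e'$, when $j<r$). Indeed, given a good extension, pick edges from its support wherever possible. The completion is then a subgraph of that support. Conversely, given a good completion, send all future tokens of Player 0 along the largest available edge of $H$, or along the picked edge. The resulting schedule is sorted and good.

To test for a good completion, restrict each position with outgoing edges in $H$ to these edges and give it to Player 1. In this game, let $Z$ be the set of positions from which Player 0 can win while avoiding all positions with two or more outgoing edges in $H$. We claim that a good completion exists precisely if Player 0 can force a visit to $Z$ from $v$.

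In a good completion, all positions reachable from cycles lie in $Z$, and every play reaches such a position. For the converse, combine a positional attractor strategy for $Z$ with a uniform positional strategy on $Z$ that wins and avoids the forbidden positions. All cycles of this completion lie in $Z$ and meet $F$, and no edge leaves $Z$. So the completion is good. Both $Z$ and its attractor are computable in polynomial time.

For a given $e$, the test has the same answer for all $1\le j<r$. We can thus pass from one extendable decision to the next in polynomial time. After an initial test with $H=\varnothing$, the search enters only branches that produce an output. Since its depth is polynomial, so are its delay and its space. ∎

## 7 Conclusion

For prefix-independent objectives on finite graphs, a minimal edge profile consists of an acyclic stem, which carries all finite exponents, and a core, which is an inclusion-minimal subgraph for winning from its entries. The objective needs memory only in the core, and the semiring needs it only in the stem. This explains why the two requirements combine by a maximum. For Büchi games it also makes a monomial an executable description of a strategy: it can be checked and compiled, in polynomial time, into a machine with at most quadratically many states.

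Some questions remain. Our recognition and listing algorithms assume that all edges are tracked, and we have not determined what happens when edges are untracked or share indeterminates. The monomials requiring $(\frac12-o(1))n^2$ states were obtained by counting, and explicit ones would be of interest. Finally, the exchange of substrategies relies on prefix independence, and we do not know the exact analogue of Theorem 12 for arbitrary $\omega$-regular objectives.

## References

[1] R. K. Ahuja, T. L. Magnanti, J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, 1993.

[2] A. Casares, P. Ohlmann. Characterising memory in infinite games. arXiv:2209.12044.

[3] K. Dannert, E. Grädel, M. Naaf, V. Tannen. Semiring provenance for fixed-point logic. *CSL 2021.*

[4] S. Dziembowski, M. Jurdziński, I. Walukiewicz. How much memory is needed to win infinite games? *LICS 1997.*

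[5] F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters* 34, 2006.

[6] E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS 1991.*

[7] J. Esparza. Petri nets, commutative context-free grammars, and basic parallel processes. *Fundamenta Informaticae* 31, 1997.

[8] J. Esparza, P. Ganty, S. Kiefer, M. Luttenberger. Parikh's theorem: A simple and direct automaton construction. *Information Processing Letters* 111, 2011.

[9] E. Grädel, N. Lücking, M. Naaf. Semiring provenance for Büchi games: Strategy analysis with absorptive polynomials. *GandALF 2021*, arXiv:2109.08327. Full version: arXiv:2106.12892.

[10] E. Grädel, V. Tannen. Provenance analysis for logic and games. *Moscow Journal of Combinatorics and Number Theory* 9, 2020. arXiv:1907.08470.

[11] K. Kurita, K. Mann. On the complexity of hyperpath and minimal separator enumeration in directed hypergraphs. arXiv:2507.07528.

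[12] M. Naaf. Computing least and greatest fixed points in absorptive semirings. *RAMiCS 2021*, arXiv:2106.00399.
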